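# Tight Weight Bounds for Approximating Halfspaces on Sparse Boolean Vectors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $W(n,k,\varepsilon)$ be the least $W$ such that every halfspace over the Hamming ball $\{0,1\}^n_{\le k}$ agrees, outside an $\varepsilon$ fraction of the ball, with a halfspace whose weights are integers of magnitude at most $W$. For large $n$, Long and Servedio proved an upper bound of $k^{O(k/\varepsilon)}$ and a lower bound exponential in $\varepsilon^{-1/(k-1)}$.

We determine $\log(W/\sqrt k)$ to within an absolute constant factor, for $3\le k\le cn/\log^2 n$ and for every error from a small constant down to zero. For $\varepsilon\ge (k/n)^2$ the answer is $W=\sqrt k\cdot 2^{\Theta(1/\sqrt\varepsilon)}$. Below this threshold the dependence on $\varepsilon$ changes, and we give matching bounds all the way to the value $k^{\Theta(n)}$ for exact representation.

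**Keywords:** halfspaces, integer weights, Hamming balls, anti-concentration

## 1. INTRODUCTION AND MOTIVATION

A linear classifier for text or categorical data may have millions of features, of which one example uses only a handful. The size of its integer weights controls both its storage cost and its margin. We ask how far the weights can shrink when examples are sparse and a few errors are tolerated.

Let $B=\{0,1\}^n_{\le k}$ be the set of Boolean vectors with at most $k$ ones. A *halfspace* over $B$ is a function $f(x)=\operatorname{sign}(w\cdot x-\theta)$. An *$\varepsilon$-approximator of weight $W$* for $f$ is a halfspace $\operatorname{sign}(v\cdot x-\theta')$, with $v\in\mathbb Z^n$ and $\max_i|v_i|\le W$, that differs from $f$ on at most $\varepsilon|B|$ points. Let $W(n,k,\varepsilon)$ be the least weight that suffices for every $f$. Taking $\varepsilon=1/(2|B|)$ asks for exact representation.

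### 1.1 Previous Work and Our Results

**Prior work over $\{0,1\}^n$.** Exact representation takes weight $n^{\Theta(n)}$ in the worst case [10, 5]. For approximation, Servedio [14] showed that the right dependence on $n$ is $\sqrt n$. The dependence on $\varepsilon$ was improved in [3], which also treats product distributions of constant bias, and then to $(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$ in [2].

**Prior work over $\{0,1\}^n_{\le k}$.** The closest work is that of Long and Servedio [9]. For $k\ge3$ they showed that exact representation takes weight $k^{\Theta(n)}$. They proved $W\le k^{O(k/\varepsilon)}$ when $k^2/n\le c\varepsilon$, and $W\ge k^{\Omega(\varepsilon^{-1/(k-1)})}$ for constant $k$ and large $n$. For one particular halfspace, a decision list, they obtained weight $k^{O(k/\sqrt\varepsilon)}$. They asked for the true dependence on $k$ and on $\varepsilon$. We know of no published improvement of their approximation bounds.

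**Our results.** Logarithms are to base 2. Throughout, we write
$$q=n/k,\qquad t=\varepsilon^{-1/2},\qquad L=\log(1/\varepsilon),\qquad \kappa=L/\log q,$$
$$\Phi=\begin{cases}\varepsilon^{-1/2}&\text{if }\varepsilon\ge q^{-2},\\[3pt] \min\left\{n,\ q\log\dfrac{2}{q^2\varepsilon}\right\}\cdot\log\kappa&\text{if }\varepsilon<q^{-2}.\end{cases}$$

**THEOREM 1.** *There are absolute constants $C_0,\varepsilon_0>0$ such that, whenever $k\ge3$, $n\ge C_0k\log^2k$ and $1/(2|B|)\le\varepsilon\le\varepsilon_0$,*
$$W(n,k,\varepsilon)=\sqrt k\cdot2^{\Theta(\Phi)}.$$
*The implied constants are absolute. For $\varepsilon\ge q^{-3}$ it is enough that $n\ge C_0k$.*

**Discussion.** The condition $k^2/n\le c\varepsilon$ of [9] falls in the first case of $\Phi$. There, Theorem 1 replaces $k^{O(k/\varepsilon)}$ by $\sqrt k\cdot2^{\Theta(1/\sqrt\varepsilon)}$, which answers both questions with no logarithmic loss in the exponent.

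The theorem also describes how approximation turns into exact representation. The number of bits per weight grows like $\varepsilon^{-1/2}$ until $\varepsilon=(k/n)^2$, and only polylogarithmically in $1/\varepsilon$ after that. For constant $k$ it is $\Theta(\min\{n,\varepsilon^{-1/2}\})$. At $\varepsilon=1/(2|B|)$ we have $\Phi=\Theta(n\log k)$, in agreement with the exact bounds of [9].

## 2. PRELIMINARIES ON HAMMING BALLS

We identify $x\in B$ with its support, and a random $x$ is uniform on $B$. Thresholds are chosen so that no ties occur. The constants $C_0,\varepsilon_0$ are fixed last, so $q$ and $t$ exceed any absolute constant we need. Appendix A proves the following estimates.

**OBSERVATION 2.**

*(a) $\Pr[|x|=k-i]\le4^{-i}$ and $\Pr[|x|=k]\ge3/4$.*

*(b) $\operatorname{Var}(a\cdot x)=O(\|a\|_2^2/q)$ for every $a\in\mathbb R^n$.*

*(c) For integers $1\le y\le n$ and $m\ge1$,*
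$$\Pr[|x\cap[y]|>m]\le\Big(\frac{ey}{(m+1)q}\Big)^{m+1},\qquad \Pr[|x\cap[y]|\le m]\le2^{m+1}e^{-y/(2q)}.$$

*(d) A uniform $h$-tuple of distinct elements of $[p]$ takes each value with probability at most $(e/p)^h$.*

*(e) For integers $0\le y\le n/4$ and $0\le h\le k$, we have $\binom{n-y}{k-h}\ge\frac34e^{-4y/q}(eq)^{-h}|B|$.*

We also use a special case of Esseen's concentration inequality.

**FACT 3 ([4]).** *Let $\xi_l$ be independent uniform signs, let $d_l$ be reals, and let $\lambda>0$. Then $\sum_l\xi_ld_l$ lies in any given closed interval of length $2\lambda$ with probability $O\big((\sum_l\min\{1,d_l^2/\lambda^2\})^{-1/2}\big)$.*

## 3. UPPER BOUND FOR APPROXIMATING HALFSPACES

**THEOREM 4.** *Let $n,k$ be as in Theorem 1 and let $4^{-n}\le\varepsilon\le\varepsilon_0$. Every halfspace $f$ over $B$ has an $O(\varepsilon)$-approximator of weight $\sqrt k\cdot2^{O(\Phi)}$.*

Dividing $\varepsilon$ by a constant changes $\Phi$ by at most a constant factor, so this implies the upper bound in Theorem 1.

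The idea is to preserve a family of simple inequalities, called tests, from which most values of $f$ can be deduced. Each test involves at most one weight of $f$, together with some auxiliary numbers. These numbers come in levels. At level $j$, a test may use one number from a pool of size about $t4^j$, and a short combination of numbers from a pool of size about $t2^{-j}$. Level $j$ then contributes only $O(t(j+1)2^{-j})$ bits to the relevant determinants, for a total of $O(t)$. If the pools are sampled at random, level $j$ is responsible for a failure probability of $O(t^{-2}2^{-j})$, for a total of $O(\varepsilon)$. This handles sums of boundedly many weights, and a separate reduction handles general $k$.

Deducing signs from comparisons with a random sample, and analyzing this by symmetry, is inspired by the inference method of Kane, Lovett, Moran and Zhang [8, 7].

**Tests and ladders.** We work with linear forms in finitely many formal variables. Each variable has a prescribed real *value*, and $\overline\ell$ denotes the resulting value of a form $\ell$. The variables fall into disjoint sets:

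- *main* variables $z_i$;
- a set $G$ of *global* variables;
- a *ladder*, made of sets $Q_0,Q_1,\dots$ of *coarse* variables and sets $P_0,P_1,\dots$ of *fine* variables.

The ladder has *size* $T\ge1$ if $|Q_j|\le T2^{-j}$ and $|P_j|\le T4^j$ for all $j$, and $P_j=\emptyset$ when $2^j>T$. Sizes add when ladders are united level by level.

Fix $D\ge2$ and an integer $A\ge1$, the *height*. A *$j$-offset* is a form in $G\cup Q_j\cup Q_{j+1}\cup\cdots$ whose coefficients are multiples of $1/A$, are at most $AD$ in magnitude on $G$, and have $\ell_1$-norm at most $A$ on the coarse variables. For $2^j\le T$, a *test of level $j$* is a form
$$\alpha z_i+\beta y+\rho,\qquad \alpha,\beta\in\{-1,0,1\},\quad y\in P_j,\quad \rho\text{ a $j$-offset}.$$
Terms with coefficient zero are simply absent.

An assignment of reals to the variables is *faithful* if it gives every test the same sign ($-$, $0$ or $+$) as the prescribed values do. A form is *certified* if it is nonnegative at every faithful assignment. Tests of nonnegative value are certified, as are nonnegative combinations of certified forms. Enlarging the ladder, or replacing $A$ by a multiple, only adds tests and so preserves certification.

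**LEMMA 5.** *If $|G|\le T$, there is a faithful integer assignment with entries of magnitude at most $(2A)^{O(T)}(DT)^{O(|G|+1)}$.*

PROOF. Impose $\phi\ge1$ for each test $\phi$ of positive value and $\phi\ge0$ for each test of value zero. A multiple of the prescribed values solves this finite system. Every solution is faithful, since tests are closed under negation. Write each coarse or global variable as $A$ times a new unknown, so that all coefficients are integers.

Call the main and fine variables *local*. As in [6], replace each local variable $y$ by two unknowns $y^{+},y^{-}$, and replace $\alpha z+\beta y+\rho\ge b$ by
$$z^{\alpha}-y^{-\beta}+\rho\ge b,\qquad y^{\beta}-z^{-\alpha}+\rho\ge b,$$
where $z^0=y^0=0$. Setting $y^\pm=\pm y$ shows that the new system is feasible. Conversely, $y=(y^+-y^-)/2$ turns a new solution into an old one. Each row now has at most one $+1$ and at most one $-1$ in the local columns, so these columns form a totally unimodular matrix [13].

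A feasible system has a solution whose nonzero coordinates are determined by a nonsingular square subsystem of equalities [13]. Our right-hand sides are nonnegative, so positive integer multiples of solutions are solutions. By Cramer's rule, as in [10], it is enough to bound the minors of the augmented matrix. Undoing the two substitutions costs a factor of at most $2A$.

Take a nonsingular square submatrix. Expanding along local columns with just one nonzero entry, we may assume that every local column has at least two. Suppose there are $\nu$ local columns and $d$ others. Then $d\le2T+|G|+1\le4T$.

Assign each row the level of a test it came from, and let $R_j$ count the rows of level at most $j$. At most $3T4^j$ columns come from $P_0\cup\dots\cup P_j$. In the remaining local columns, a row of level at most $j$ has at most one nonzero entry, and any row has at most two. Hence
$$2(\nu-3T4^j)\le2(\nu+d)-R_j,\qquad\text{so}\qquad R_j\le14T4^j.$$
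In particular, there are at most $14T^3$ rows.

By multilinearity and total unimodularity, the determinant is at most the product of the $\ell_1$-norms of the $d$ non-local columns. Columns from $Q_j$ vanish on rows of level above $j$, so their norms sum to at most $14A^2T4^j$. Apply $s\le\gamma e^{s/\gamma}$ to each norm $s$, with $\gamma=14A^28^j$. The product of these norms is then at most $(14eA^28^j)^{T2^{-j}}$, and the product over all $j$ is $(2A)^{O(T)}$. Each of the other at most $|G|+1$ columns has norm at most $14A^2DT^3$. ∎

**Certifying short sums.** The next lemma is the main step.

**LEMMA 6.** *Let $\tau\ge1$. Let $X_0,\dots,X_h$ be independent random forms, where $X_0$ is a $0$-offset of height $A$ and each other $X_i$ is a main variable or its negative. Put $S=X_0+\dots+X_h$. One can increase the size of the ladder by $O_h(\tau)$, and replace $A$ by a multiple depending only on $h$ and $A$, so that*
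$$\Pr[\overline S\ge0\text{ and $S$ is not certified}]=O_h(\tau^{-2}).$$

PROOF. We use induction on $h$. For $h\le1$, the form $S$ is a test. Let $h\ge2$, and assume without loss of generality that $\tau$ is a power of two. All samples below are independent, and every offset used has a height depending only on $h$ and $A$.

*Step 1: replacing summands by samples.* For $0\le i\le h$, let $R_i$ consist of $\tau$ new variables in $Q_0$, whose values are independent copies of $\overline X_i$. A *hybrid* is a form $Y_0+\dots+Y_h$ with $Y_i\in R_i\cup\{X_i\}$. It *keeps* $i$ if $Y_i=X_i$.

Fix $i\ge1$. For each other index, list the true value and its $\tau$ copies in random order. Knowing only $\overline X_i$ and these lists, choose one entry from each list so that the total, including $\overline X_i$, is nonnegative and as small as possible. The positions of the true values are independent and uniform. So the choice uses the true entry in two specified lists with probability at most $\tau^{-2}$. Thus, except with probability $O_h(\tau^{-2})$:

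> if $\overline S\ge0$, then for each $i\ge1$ some hybrid $\delta_i$ keeps $i$, keeps at most one other index, and has $0\le\overline\delta_i\le\overline S$.

Suppose that $\overline S\ge0$ and that no $\delta_i$ keeps a second index from $\{1,\dots,h\}$. Then each $\delta_i$ is a test of level $0$, and $\rho=\sum_i\delta_i-S$ is a $0$-offset. If $\overline\rho\le0$, then $S=\sum_i\delta_i-\rho$ is certified.

If $\overline\rho>0$, let $c_i$ be the largest element of $\{0,h^{-2},2h^{-2},\dots,1\}$ with $c_i\overline\rho\le\overline\delta_i$. We claim that $\sum_ic_i\ge1$. This is clear if some $c_i=1$. Otherwise, since $\overline\rho\le h\overline S$,
$$\sum_i(c_i+h^{-2})\overline\rho>\sum_i\overline\delta_i=\overline S+\overline\rho\ge(1+1/h)\overline\rho,$$
which proves the claim. Therefore
$$S=\sum_i(\delta_i-c_i\rho)+\Big(\sum_ic_i-1\Big)\rho$$
is certified.

It remains to treat, for each pair of indices in $\{1,\dots,h\}$, the event that some hybrid keeping exactly that pair has value in $[0,\overline S]$. We describe the pair $\{1,2\}$ and call its event $\mathcal E$. The other pairs are treated in the same way.

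*Step 2: choosing a level.* Put $U=S-X_1-X_2$. Let $\Gamma_0$ be the set of forms $R_0+R_3+\dots+R_h$. For $1\le j\le\log\tau$, let $\Gamma_j$ consist of $\tau2^{-j}$ new variables in $Q_j$, whose values are independent copies of $\overline U$. For $0\le j\le\log\tau$, let $\Pi_j$ consist of $\tau4^j$ new variables in $P_j$, whose values are independent copies of $\overline X_2$.

For a form $y$, let $\psi_j(y)$ be the least nonnegative value of $X_1+y+\gamma$ over $\gamma\in\Gamma_j$, or $\infty$ if there is none. Say that level $j$

- is *blocked* if $\psi_j(X_2)<\psi_j(y)$ for all $y\in\Pi_j$;
- *misses* if $0\le\overline S<\psi_j(X_2)$.

By symmetry between $\overline X_2$ and its copies, level $j$ is blocked with probability at most $1/(\tau4^j)$. For $j\ge1$, symmetry between $\overline U$ and its copies shows that level $j$ misses with probability at most $2^j/\tau$. This second bound holds even after conditioning on $X_1,X_2$ and the samples of level $j-1$, which determine whether level $j-1$ is blocked.

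Let $j^*$ be the first unblocked level. The probability that it does not exist, or that it is positive and misses, is at most
$$\tau^{-3}+\sum_{j\ge1}\frac1{\tau4^{j-1}}\cdot\frac{2^j}{\tau}\le\frac5{\tau^2}.$$
On $\mathcal E$, level $0$ does not miss. So on $\mathcal E$, outside the exceptional event just bounded, level $j^*$ is unblocked and does not miss. Hence some $y\in\Pi_{j^*}$ satisfies $\psi_{j^*}(y)\le\psi_{j^*}(X_2)\le\overline S$. Let $\gamma',\gamma^*\in\Gamma_{j^*}$ attain these two minima, with ties broken in a fixed order. Then
$$S=(X_1+y+\gamma')+(X_2-y+\gamma^*-\gamma')+(U-\gamma^*).\tag{1}$$
All three terms have nonnegative value, and the first two are tests of level $j^*$.

*Step 3: the last term.* Fix all samples so that the exceptional events of Steps 1 and 2 have total probability $O_h(\tau^{-2})$ over $X_0,\dots,X_h$. Now $\gamma^*$ is a function of $(X_1,X_2)$ alone; set it to $0$ if $j^*$ does not exist or $\psi_{j^*}(X_2)=\infty$. Thus $X_0-\gamma^*$ is a $0$-offset of height $hA$ that is independent of $X_3,\dots,X_h$. Apply the induction hypothesis to
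$$U-\gamma^*=(X_0-\gamma^*)+X_3+\dots+X_h.$$
Outside a further event of probability $O_h(\tau^{-2})$, the last term of (1) is certified, and hence so is $S$. The ladders added have total size $O_h(\tau)$. ∎

**Reducing to short sums.** Set
$$r=\lfloor\min\{t,q\}^{1/10}\rfloor,\quad m=\lceil20L/\log r\rceil,\quad N=\min\{n,\lceil4qL\rceil\},\quad D=2\min\{k^2,\varepsilon^{-4}\}.$$
Then $r$ is large, $400\le m\le L$, $r^{-m/2}\le\varepsilon^{10}$ and $N\ge q$.

Given $x$, let $p\le n$ be the largest integer with $|x\cap[p]|\le m$. The *head* of $x$ is $H=x\cap[p]$, and its *tail* is the triple $(p,|H|,x\setminus[p])$. Conditioned on the tail, $H$ is a uniform subset of $[p]$ of the given size. Appendix B proves the following.

**LEMMA 7.** *After reordering the coordinates, one can choose*

- *main variables that include $z_1,\dots,z_N$, and a set $G$ of $O(Nr^4/q)$ global variables;*
- *a set of "typical" tails, each with $p\le N$;*
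- *for each typical tail and each $\omega=\pm1$, an offset $O_\omega$ of height $1$ that involves only $G$,*

*so that the forms $S_{x,\omega}=O_\omega+\omega\sum_{i\in H}z_i$ have these properties.*

*(i) With probability $1-O(\varepsilon)$, the tail of $x$ is typical and $\overline S_{x,f(x)}\ge0$.*

*(ii) For any ladder and height, a faithful integer assignment with entries of magnitude at most $V$ yields a halfspace of weight $O(\sqrt k\,V/\varepsilon)$. This halfspace agrees with $f$ at every $x$ whose tail is typical and for which $S_{x,f(x)}$ is certified.*

**Proof of Theorem 4.** To *copy* $z_i$ is to add a variable $z_i'\in Q_0$ with the same value. Then $z_i=z_i'$ at every faithful assignment. If all head variables of $x$ have been copied, $S_{x,\omega}$ agrees at faithful assignments with a $0$-offset of height $m$. It is then certified whenever its value is nonnegative.

*Case I: $\kappa>3$.* Here $m=O(\kappa)$. Also $\Phi=\Theta(N\log\kappa)$, because $L/3\le\log(2/(q^2\varepsilon))\le L$. Copy $z_1,\dots,z_N$ and apply Lemma 5 with $T=N$ and $A=m$. We have $|G|=O(Nq^{-0.6})$, and the assumption $q\ge C_0\log^2k$ gives $\log(DT)=O(\log n)=O(\sqrt q)$. Hence $\log V=O(N\log\kappa)$. Since $L\le2n$, we also have $L=O(N)$, and Lemma 7 finishes this case.

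*Case II: $\kappa\le3$.* Here $m=O(1)$, $L=O(\log r)$ and $\Phi\ge r^{10}$. For $0\le h\le m$ and $l\in\mathbb Z$, consider the class of typical tails with $|H|=h$ and $2^{l-1}q<p\le2^lq$. Let $a_{h,l}$ be its probability. Observation 2(c) gives
$$a_{h,l}\le2^l\quad(l\le0),\qquad a_{h,l}=O(e^{-2^l/4})\quad(l\ge1).\tag{2}$$
In particular, $\sum a_{h,l}^{1/3}=O(1)$. For each nonempty class, put $\tau_{h,l}=t\,a_{h,l}^{1/3}$ and $n_l=\min\{N,\lfloor2^lq\rfloor\}$, and proceed as follows.

- If $\tau_{h,l}<1$, do nothing.
- If $\tau_{h,l}\ge n_l$, copy $z_1,\dots,z_{n_l}$.
- Otherwise apply Lemma 6 with $\tau=\tau_{h,l}$, once for each $\omega$. Take $X_0$ to be $O_\omega$ for a random tail conditioned on the class, and take $X_1,\dots,X_h$ uniform on $\{\omega z_i:i\le n_l\}$.

Within the class, $p\le n_l\le2p$. By Observation 2(d), the joint law of the tail and the randomly ordered head is at most $(2e)^m$ times the product law used in the third option. So under each option, the probability that $x$ is in the class and $S_{x,f(x)}$ has nonnegative value but is uncertified is
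$$O(a_{h,l}/\tau_{h,l}^2)=O(\varepsilon\,a_{h,l}^{1/3}).$$
These probabilities sum to $O(\varepsilon)$.

The height is $O(1)$, and the ladder has size $O(\sum\min\{\tau_{h,l},n_l\})$. This size is $O(t)$. It is also $O(n)$, since nonempty classes have $2^lq<2n$. When $t>q$, the classes with $2^l\le12\ln(2t/q)$ contribute $O(q\log(2t/q))$, and by (2) the others contribute $O(t\sum e^{-2^l/12})=O(q)$. So the size is $O(\Phi)$.

Finally, $|G|=O(r^4\log r)$, so Lemma 5 applies with $T=O(\Phi)$ and $\log(DT)=O(\log r)$. It gives $\log V=O(\Phi+r^4\log^2r)=O(\Phi)$. As $L=O(\Phi)$, Lemma 7 completes the proof. ∎

## 4. LOWER BOUNDS FOR APPROXIMATING HALFSPACES

We use two constructions, according to whether $\kappa$ is bounded. Let $\Phi_0=t$ if $t\le q$, and $\Phi_0=\min\{n,q\log(2t/q)\}$ otherwise. For bounded $\kappa$ we have $\Phi=O(\Phi_0)$, so the next two theorems give the lower bound in Theorem 1.

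**THEOREM 8.** *If $k\ge3$, $n\ge C_0k$ and $0<\varepsilon\le\varepsilon_0$, then $W(n,k,\varepsilon)\ge\sqrt k\cdot2^{\Omega(\Phi_0)}$.*

**THEOREM 9.** *There is an absolute constant $\kappa_0\ge3$ such that, under the hypotheses of Theorem 1, $\kappa>\kappa_0$ implies $W(n,k,\varepsilon)\ge\sqrt k\cdot2^{\Omega(\Phi)}$.*

### 4.1 Proof Sketch of Theorem 8

The hard function is a decision list on $\Omega(\Phi_0)$ groups of coordinates, which defaults to a majority vote on the other coordinates. Pick a random representative from each group. Inputs that meet two groups are common enough that all the corresponding constraints hold, and these make a certain sequence of weight differences increasing. Inputs that meet three groups are rarer, but most of their constraints hold, and these make the sequence double many times. The majority vote forces the sequence to start at $\Omega(\sqrt k)$.

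The two kinds of constraints are those used for exact representation in [9], and the use of majority follows [14]. Appendix C has the full proof.

### 4.2 Proof of Theorem 9

We use [9, Theorem 4], which builds on [5]. It states that if $a$ is a power of two and $y\equiv1\pmod a$ with $y>a$, then some halfspace $g$ over $\{0,1\}^y_{\le2a+1}$ needs weight $2^{(y\log a)/2-O(y)}$ for exact representation.

Let $a$ be the largest power of two with $h:=2a+1\le\kappa/8$. Since $|B|\le(eq)^k$, we have $\kappa\le2k$, so $h\le k$. Let $y$ be the largest integer that is $1$ modulo $a$ and at most $\min\{n,qL\}/16$. As $\min\{n,qL\}\ge q\kappa/2$, we have $y=\Theta(\min\{n,qL\})$ and $y>h$.

Extend $g$ to $B$ by giving weight zero to the coordinates outside $[y]$. Each $(k-h)$-subset $Y$ of these coordinates gives a copy $\{Y\cup H:H\subseteq[y],\ |H|\le h\}$ of the domain of $g$. The copies are disjoint, and by Observation 2(e) there are at least
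$$\tfrac34e^{-L/4}(eq)^{-\kappa/8}|B|\ge\tfrac34\varepsilon^{3/4}|B|>\varepsilon|B|$$
of them. So an $\varepsilon$-approximator is correct on one whole copy, where it represents $g$ exactly. Its weight is therefore $\kappa^{\Omega(y)}=2^{\Omega(\Phi)}$. Since $\Phi\ge q\ge C_0\log^2k$, this is at least $\sqrt k\cdot2^{\Omega(\Phi)}$. ∎

## 5. CONCLUSION

Theorem 1 gives the number of bits per weight, up to a constant factor, across the whole passage from approximate to exact representation. It does not cover nearly dense balls, with $k$ much larger than $n/\log^2n$, at errors below $(k/n)^3$. It also leaves the constants open. For example, does $\sqrt\varepsilon\,\log\sup_nW(n,3,\varepsilon)$ converge as $\varepsilon\to0$?

## APPENDIX

## A. PROOF OF OBSERVATION 2

Part (a) follows from $\binom n{j-1}/\binom nj\le1/4$ for $j\le k$.

For (b), let $a_*$ be the average entry of $a$. Given $|x|=j$, the sum $a\cdot x$ has mean $ja_*$ and variance at most $j\|a\|_2^2/n$. Moreover $\operatorname{Var}|x|=O(1)$ and $a_*^2\le\|a\|_2^2/n$.

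The first bound in (c) is a union bound, since $x$ contains a given $(m+1)$-set with probability at most $q^{-m-1}$. For the second, Maclaurin's inequality gives
$$\mathbb E\big[2^{-|x\cap[y]|}\ \big|\ |x|=j\big]\le(1-y/(2n))^j\le2^{k-j}e^{-y/(2q)}.$$
Average using (a), and apply Markov's inequality.

Part (d) is the inequality $p(p-1)\cdots(p-h+1)\ge p^hh!/h^h\ge(p/e)^h$. With $p=k$, it also gives $\binom n{k-h}\ge(eq)^{-h}\binom nk$. Part (e) follows from this, from (a), and from
$$\binom{n-y}{k-h}\Big/\binom n{k-h}\ge(1-2y/n)^k\ge e^{-4y/q}.\qquad∎$$

## B. PROOF OF LEMMA 7

Write $f=\operatorname{sign}(s)$ with $s(x)=w\cdot x+w_0|x|-\theta$, where $0$ is a median of $w_1,\dots,w_n$. Put $K=\varepsilon^{-2}$. Let $I$ index the $\min\{n,\lceil Kq\rceil\}$ largest of $|w_1|,\dots,|w_n|$, and let $J=[n]\setminus I$. Note that $|I|\ge N$.

**Choosing a scale.** We claim that some $\lambda>0$ satisfies
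$$|w_i|\le\lambda\ \ (i\in J),\qquad\sum_{i\in J}w_i^2\le Kq\lambda^2,\qquad\Pr[|s(x)|\le\lambda]=O(\varepsilon).\tag{3}$$
If fewer than $Kq$ of $w_1,\dots,w_n$ are nonzero, any sufficiently small $\lambda$ works. Otherwise, by continuity, choose $\lambda$ with $\sum_{i=1}^n\psi(w_i)=Kq$, where $\psi(y)=\min\{1,y^2/\lambda^2\}$. The first two conditions follow at once. Also $k\ge K$, so $|x|\ge k/2$ except with probability $O(\varepsilon)$.

Condition on $|x|=j\ge k/2$. Generate $x$ by drawing $j$ random disjoint pairs $(a_l,b_l)$ and selecting one member of each with a fair coin. Let $\Psi=\sum_l\psi(w_{a_l}-w_{b_l})$. If $w_a\ne0$, at least $n/2$ indices $b$ have $w_aw_b\le0$. Hence $\mathbb E\Psi\ge jKq/(2n)\ge K/4$.

The joint law of two pairs is at most $1+O(1/n)$ times the product of their laws. Therefore
$$\operatorname{Var}\Psi\le\mathbb E\Psi+O(1/n)(\mathbb E\Psi)^2=O(\mathbb E\Psi).$$
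So $\Psi\ge K/8$ except with probability $O(1/K)$. Applying Fact 3 to the coins proves (3).

**Rounding the small weights.** We combine rounding with anti-concentration, as in [14]. Put $M=\lceil\sqrt k\rceil$ and $\mu=\varepsilon\lambda$. For $i\in J$, round $Mw_i/\mu$ toward zero to an integer $c_i$, so $|c_i|\le M/\varepsilon$. Let $Z(x)$ be $M^{-1}\sum_{i\in J}c_ix_i$ minus its mean. For a suitable constant $\theta_1$,
$$s(x)=\sum_{i\in x\cap I}w_i+w_0(|x|-k)+\mu Z(x)+\theta_1+\operatorname{err}(x),$$
where $\operatorname{err}$ is an affine function of mean zero whose linear coefficients have magnitude at most $\mu/M$. Observation 2(b) gives $\operatorname{Var}Z=O(\varepsilon^{-4})$ and $\operatorname{Var}(\operatorname{err})=O(\mu^2)$.

Create main variables $z_i$ with values $w_i$ for $i\in I$, and global variables $g_0,g_1,g_2$ with values $w_0,\mu,\theta_1$. Define
$$\rho_x=(|x|-k)g_0+\lfloor Z(x)\rfloor g_1+g_2,\qquad\ell_x=\rho_x+\sum_{i\in x\cap I}z_i.$$
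With probability $1-O(\varepsilon)$ we have $|s(x)|>\lambda$ and $|\operatorname{err}(x)|\le\lambda/2$. In that case
$$f(x)\overline\ell_x-\overline g_1\ge\lambda/2-2\mu\ge0.\tag{4}$$

**Ordering the large weights.** We adapt Bourgain's decomposition into dissociated sets [1] (see [12, Lemma 2.1]) so that it works at many scales at once. The *separation* of $R\subseteq I$ is the minimum of $|\sum_{i\in R}\xi_iw_i|$ over nonzero $\xi\in\{-1,0,1\}^R$. The empty set has separation $\infty$.

Put $u=mr^2$. Repeatedly remove from $I$ a *block* of $u$ indices of largest possible separation, until fewer than $u$ indices remain. Order the coordinates with the blocks first, in order of removal, then the rest of $I$, then $J$.

Let $\Delta=u\lfloor q/r^4\rfloor$, and call a positive multiple $b\le N$ of $\Delta$ a *checkpoint*. Let $\sigma_b$ be the separation of the last block in $[b]$. Every block in $[b]$ has separation at least $\sigma_b$.

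Take a maximal subset $R_b$ of $I\setminus[b]$ with separation greater than $\sigma_b$. The greedy rule gives $|R_b|<u$. By maximality, every $w_i$ with $i\in I\setminus[b]$ is within $\sigma_b$ of a $\{-1,0,1\}$-combination of the weights indexed by $R_b$.

For each checkpoint $b$, create global variables with these $|R_b|$ weights as values, and a global variable $\hat g_b$ with value $\sigma_b$. For each $i\in I\setminus[b]$ there is then a form $\pi_{b,i}$ in these variables, with coefficients in $\{-1,0,1\}$, such that
$$\hat g_b\pm(z_i-\pi_{b,i})\text{ are tests with values in }[0,2\sigma_b].\tag{5}$$
In total, $|G|\le3+uN/\Delta=O(Nr^4/q)$.

**Typical tails.** Put $F=(x\cap I)\setminus[p]$. Call the tail *typical* if
$$\min\{n,mq/r\}\le p\le N\quad\text{and}\quad\max\{|F|,\ k-|x|,\ |Z(x)|\}\le\varepsilon^{-4}.$$
This depends only on the tail, because $[N]\subseteq I$. By Observation 2(c), the first condition fails with probability at most $(e/r)^{m+1}+2^{m+1}e^{-2L}=O(\varepsilon)$. The second fails with probability $O(\varepsilon)$, by the bound $\mathbb E|x\cap I|\le K+1$, Observation 2(a), and Chebyshev's inequality.

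For a typical tail with $p<n$, we have $\Delta\le mq/r^2\le p/r$. So there is a last checkpoint $b\le p$, and it satisfies $p-b\le p/r$. Define
$$O_\omega=\omega\Big(\rho_x+\sum_{i\in F}\pi_{b,i}\Big)-g_1-|F|\,\hat g_b.$$
If $p=n$, then $F=\emptyset$ and the terms involving $b$ are omitted. The coefficients are integers of magnitude at most $D$. For the coefficient of $g_1$, note that $Z=0$ unless $J\neq\emptyset$, which forces $k>\varepsilon^{-2}$. We have the identity
$$\omega\ell_x-g_1=S_{x,\omega}+\sum_{i\in F}\big(\hat g_b+\omega(z_i-\pi_{b,i})\big).\tag{6}$$

**Proof of (ii).** Let $v$ be a faithful integer assignment. Then $v(g_1)>0$, since $g_1$ is a test. Consider the affine function
$$x\mapsto M\Big(\sum_{i\in I}v(z_i)x_i+(|x|-k)v(g_0)+Z(x)v(g_1)+v(g_2)\Big).$$
Its linear coefficients are integers of magnitude at most $2MV/\varepsilon$. It differs from $Mv(\ell_x)$ by less than $Mv(g_1)$. If $S_{x,f(x)}$ is certified, then (5) and (6) give $f(x)v(\ell_x)\ge v(g_1)$, so the function has sign $f(x)$ at $x$.

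**Proof of (i).** Fix $\omega$ and a typical tail. By (4), (5) and (6), it suffices to show that
$$\Pr_H\big[-2|F|\sigma_b\le\overline S_{x,\omega}<0\big]\le\varepsilon.\tag{7}$$
We may assume that $F\ne\emptyset$ and $\sigma:=\sigma_b>0$. Then $|H|=m$.

The function $\Lambda(y)=\max\{0,1-|y|/\sigma\}$ is the characteristic function of a probability measure $\nu$, the Fejér measure. Put $\varphi(\xi)=p^{-1}\sum_{j=1}^pe^{\mathrm i\xi w_j}$. For independent uniform $j_1,\dots,j_m\in[p]$ and any real $y$,
$$\Pr\Big[\Big|\sum_lw_{j_l}-y\Big|\le\sigma/2\Big]\le2\,\mathbb E\,\Lambda\Big(\sum_lw_{j_l}-y\Big)\le2\int|\varphi|^m\,d\nu.\tag{8}$$

We bound the integral by the usual proof of Rudin's inequality [11]. For a block $R\subseteq[b]$ and real $a$, convexity gives
$$\int\exp\Big(a\sum_{j\in R}\cos\xi w_j\Big)d\nu\le\int\prod_{j\in R}(\cosh a+\sinh a\cos\xi w_j)\,d\nu=(\cosh a)^u\le e^{ua^2/2}.$$
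The equality holds because $\Lambda$ vanishes at every nontrivial $\{-1,0,1\}$-combination of the block's weights. The same bound holds with sines. These subgaussian bounds show that $\sum_{j\in R}e^{\mathrm i\xi w_j}$ has $L^m(\nu)$-norm $O(\sqrt{mu})$. By the triangle inequality,
$$\|\varphi\|_{L^m(\nu)}\le O(\sqrt{m/u})+(p-b)/p=O(1/r).$$

By (8) and Observation 2(d), the sum $\sum_{j\in H}w_j$ lies in any interval of length $\sigma$ with probability at most $(O(1)/r)^m\le r^{-m/2}\le\varepsilon^{10}$. The interval in (7) is covered by $2|F|\le2\varepsilon^{-4}$ such intervals, which proves (7). ∎

## C. PROOF OF THEOREM 8

**The construction.** Let $c>0$ be a small absolute constant, and put $\delta=27e^2c^2$. Choose integers $d,T$ as follows.

- If $ct\le q$, take $d=\lceil q/(ct)\rceil$ and $T=\lfloor q/(2d)\rfloor$.
- If $ct>q$, take $d=1$ and $T=\lfloor\min\{n/4,\ (q/2)\ln(ect/q)\}\rfloor$.

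In both cases $T=\Omega(\Phi_0)$, $T$ is large, and
$$Td\le n/4,\qquad1\le q/d\le4T,\qquad27\varepsilon\,e^{4Td/q}(q/d)^2\le\delta.\tag{9}$$

Divide $[Td]$ into groups $1,\dots,T$ of size $d$, and let $U=[n]\setminus[Td]$. Give each coordinate of group $j$ the weight $(-1)^j(k+1)^j$, and each $i\in U$ the weight $\chi_i=(-1)^i$. Let $f$ be the resulting halfspace with threshold $1/2$. If $j$ is the highest group that $x$ meets, then $f(x)=(-1)^j$.

Let $\operatorname{sign}(v\cdot x-\theta)$ be an $\varepsilon$-approximator of $f$, and write $v(Y)=\sum_{i\in Y}v_i$. For $R\subseteq[T]$ with $|R|\le3$, let $B_R$ consist of the $k$-sets with one coordinate in each group of $R$ and all other coordinates in $U$. Let $\eta_R$ be the approximator's error rate on $B_R$. The sets $B_R$ are disjoint, so Observation 2(e) and (9) give
$$\sum_{|R|=h}\eta_R\le27\varepsilon\,e^{4Td/q}(q/d)^h\le\begin{cases}\delta&h\le2,\\4\delta T&h=3.\end{cases}\tag{10}$$

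Choose a uniform $a_j$ from each group $j$, a uniform $(k-3)$-set $Y\subseteq U$, and a uniform $o\in U\setminus Y$. By (10) and Markov's inequality, the following hold together with probability at least $1-145\delta>0$.

1. The approximator is correct on $Y\cup\{o,a_j,a_{j-1}\}$ for all $2\le j\le T$.
2. It is correct on $Y\cup\{a_j,a_{j-1},a_{j-3}\}$ for all but at most $T/20$ indices $4\le j\le T$.
3. For $j=1,2$, it errs on $Y'\cup\{a_j\}$ for at most a $1/64$ fraction of the $(k-1)$-sets $Y'\subseteq U$.

Fix such a choice, and put $s_j=(-1)^j(v_{a_j}-v_{a_{j-1}})$ for $2\le j\le T$.

**The sequence starts at $\Omega(\sqrt k)$.** By property 3,
$$\Pr_{Y'}[\theta-v_{a_2}<v(Y')<\theta-v_{a_1}]\ge31/32.\tag{11}$$
Thus $s_2\ge1$, which is enough for bounded $k$. Suppose now that $k$ is large.

Draw $k$ random disjoint pairs from $U$, and form $x$ by selecting one member of each with a fair coin. Call a pair *split* if its two $v$-weights differ. Call it *hidden* if they agree but its two $\chi$-weights differ. The $\chi$-weights differ with probability at least $1/2$, so one of the two types has probability at least $1/4$.

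Suppose it is the hidden type. With probability at least $1/7$, at least $k/8$ pairs are hidden. We have $\mathbb E(\chi\cdot x)^2\le2k$, and the contribution of the hidden pairs to $\chi\cdot x$ has mean zero given everything except their coins. So the other pairs contribute more than $8\sqrt k$ in magnitude with probability at most $1/32$. With probability at least $1/10$, then, there are at least $k/8$ hidden pairs and the other pairs contribute at most $8\sqrt k$ in magnitude. In that event, as the hidden coins vary, the approximator is constant, while $f$ takes each value with probability $\Omega(1)$ by the central limit theorem. For small $c$ this contradicts $\eta_\emptyset\le\delta$.

Hence a pair is split with probability at least $1/4$. Use the first $k-1$ pairs to generate $Y'$. With probability at least $1/7$, at least $(k-1)/8$ of them are split. Conditioned on this, Fact 3 shows that $v(Y')$ takes each value with probability $O(k^{-1/2})$, while the event in (11) still has probability at least $25/32$. The interval in (11) contains at most $s_2$ integers. Therefore $s_2=\Omega(\sqrt k)$.

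**The sequence doubles $\Omega(T)$ times.** Put $y_a=v_a+(v(Y)-\theta)/3$ and $\mu_j=(-1)^jy_{a_j}$, so that $s_j=\mu_j+\mu_{j-1}$. Property 1 says that
$$\mu_j-\mu_{j-1}+(-1)^jy_o>0\qquad(2\le j\le T).$$
Adding two consecutive inequalities gives $\mu_{j+1}>\mu_{j-1}$. So $s_2<s_3<\dots<s_T$.

Correctness at index $j$ in property 2 says that $\mu_j>\mu_{j-1}+\mu_{j-3}$. If this holds at both $j$ and $j-1$, then
$$s_j>s_{j-1}+s_{j-3}\ge2s_{j-3}.$$
Among the indices $j=5,8,11,\dots$ up to $T$, at most $T/20$ fail this condition. Hence $s_T\ge2^{T/4}s_2$, and
$$\max_i|v_i|\ge s_T/2=\Omega(\sqrt k\,2^{T/4})\ge\sqrt k\cdot2^{\Omega(\Phi_0)}.\qquad∎$$

## D. REFERENCES

[1] J. Bourgain. On arithmetic progressions in sums of sets of integers. In *A Tribute to Paul Erdős*, pages 105–109. Cambridge University Press, 1990.

[2] A. De, I. Diakonikolas, V. Feldman, and R. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. In *STOC*, 2012. arXiv:1206.0985.

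[3] I. Diakonikolas and R. Servedio. Improved approximation of linear threshold functions. In *CCC*, pages 161–172, 2009.

[4] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Geb.*, 9:290–308, 1968.

[5] J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 7(3):484–492, 1994.

[6] D. Hochbaum, N. Megiddo, J. Naor, and A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Math. Programming*, 62:69–83, 1993.

[7] D. Kane, S. Lovett, and S. Moran. Near-optimal linear decision trees for k-SUM and related problems. In *STOC*, 2018. arXiv:1705.01720.

[8] D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In *FOCS*, 2017.

[9] P. Long and R. Servedio. Low-weight halfspaces for sparse Boolean vectors. In *ITCS*, pages 21–36, 2013. Journal version: On the weight of halfspaces over Hamming balls. *SIAM J. Discrete Math.*, 28(3):1035–1061, 2014. Theorem numbers refer to the conference version.

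[10] S. Muroga, I. Toda, and S. Takasu. Theory of majority decision elements. *J. Franklin Institute*, 271:376–418, 1961.

[11] W. Rudin. *Fourier Analysis on Groups*. Interscience, 1962.

[12] T. Sanders. On a theorem of Shkredov. arXiv:0807.5100, 2008.

[13] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[14] R. Servedio. Every linear threshold function has a low-weight approximator. *Comput. Complexity*, 16(2):180–209, 2007.
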